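\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cond}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\om}{\omega^{(e)}}
\newcommand{\wh}{\widehat}

\title{The Label Complexity of Multi-environment Invariance Learning\\ with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariance learning separates stable predictors from spurious ones by comparing environments. When outcomes are missing, the available guarantees need more labels than covariates in each of the $E$ environments, so the labeling cost is at least linear in $E$. We determine how many labels are needed when unlabeled data are plentiful and the label counts are chosen before any outcome is seen. Let $p$ be the dimension, $s$ the heterogeneity margin, and $\sigma_z$ the scale of the centered imputation error. For $s\lesssim\sigma_z^2/p$, and $\sigma_z$ at most the noise level, the optimal expected number of labels for variable selection is of exact order
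\[
\frac{\sigma_z^2p}{s}\,\log^2\Big(E\wedge\frac{\sigma_z^2}{s}\Big).
\]
It stays bounded as $E$ grows, and it is attained by a randomized allocation that may leave most environments unlabeled. Randomization is necessary: for deterministic allocations the optimal order is $\sigma_z^2p\sqrt E/s$ when $\sqrt E\lesssim\sigma_z^2/s$. The estimator needs no minimum signal strength, is unaffected by the imputation bias, and has $\ell_2$ error of least squares order. For a given allocation, a thresholded version strengthens the selection guarantee and the post-selection error bound of Jia and Bradic (2026).
\end{abstract}

\section{Introduction}

A predictor that relies on spurious associations can fail once the distribution shifts. Invariant causal prediction \citep{peters} guards against this by testing which sets of covariates give the same regression in several environments. For linear models, \citet{fan} introduce environment invariant linear least squares (EILLS) and prove finite-sample selection and estimation guarantees under a weak identification condition. \citet{gu} show that the search for an invariant set is NP-hard. Recently, \citet{feng} have treated sparse generalized linear models, and \citet{zhang} have developed mixed-integer formulations. These methods all use a labeled sample from every environment.

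Outcomes are often much more expensive than covariates. The closest work to ours is that of \citet{jia}, who impute the missing outcomes and correct the EILLS objective in the manner of \citet{robins} and \citet{ppi}. Their main theorems give a variable selection property and an $\ell_2$ error bound. They require at least $p+\log(4E)$ labels in each environment. They also require a total of order at least $\gamma p/s$, where the penalty level $\gamma$ may itself have to be of order $1/s$. The requirements become stricter as the imputation bias grows or the smallest coefficient shrinks. This leaves open how many labels the problem needs, and where they should be placed.

In this work, we answer both questions up to constant factors. We give a procedure that selects variables correctly with $O\{\sigma_z^2p\log^2(E\wedge\sigma_z^2/s)/s\}$ labels in total, and we prove a matching lower bound, including the squared logarithm. We also prove that deterministic allocations pay $\sqrt E$ in place of the squared logarithm. When the allocation is given, the same analysis yields exact support recovery under the hypotheses of \citet{jia}, and removes the penalty level and the imputation bias from their post-selection rate.

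The main difficulty is that exponentially many sets must be rejected, and each may violate invariance in a different small group of environments. Labeling environments at many random levels of precision detects a violation however it is spread. Doing so for $2^p$ sets by a union bound, however, loses a power of $p$. We avoid this loss by first merging the predictions of all sets into one forecast that is accurate on the unknown true support. The $2^p$ tests then reduce to $p$ scalar estimation problems.

Several tools are borrowed. The random levels of precision come from precision sampling \citep{ako}, which is related to Levin's work investment strategy \citep{goldreich}. The accompanying estimator has the form used in priority sampling \citep{dlt}. The merging step adapts the sleeping experts method of \citet{freund}; see \citet{tosh} and \citet{sun} for its use in multi-group learning. The lower bound combines Gaussian mixture calculations \citep{ingster} with a sparse parity-check code \citep{gallager,sipser}. Encoding combinatorial constraints as invariance constraints appears, for computational purposes, in \citet{gu}. Other related work addresses different design questions: \citet{gamella} choose interventions sequentially, and \citet{ma} allocate labels to shorten confidence intervals.

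Section~\ref{s:back} sets up the problem, and Section~\ref{s:prelim} recalls the guarantees that we improve. Section~\ref{s:method} describes the procedure, Section~\ref{s:theory} states the results, and Section~\ref{s:concl} discusses their limits. All proofs are in the Supplementary Materials.

\section{Background}\label{s:back}

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $S\subseteq[p]$, $v_S$ is a subvector, $A_S$ a principal submatrix, and $\one_S$ the indicator vector. There are $E=|\mathcal E|\ge2$ environments, with weights $\om>0$ that sum to one. For a family $f=(f^{(e)})_{e\in\mathcal E}$ of vectors, let
\[
\|f\|_S^2=\sum_{e}\om\|f^{(e)}_S\|^2 .
\]
Environment $e$ has $n^{(e)}$ labeled and $m^{(e)}$ unlabeled observations. Let $n_{\min}=\min_en^{(e)}$ and
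\[
\bar n=\Big(\sum_e\frac{\om}{n^{(e)}}\Big)^{-1}\ \le\ 
n_\dagger=\Big\{\sum_e\Big(\frac{\om}{n^{(e)}}\Big)^2\Big\}^{-1/2}\ \le\ 
n_*=\min_e\frac{n^{(e)}}{\om}.
\]
We define $m_{\min},\bar m,m_*$ in the same way. Positive constants $C,c,C_0,C_1,\dots$ depend only on $(\kappa_L,\kappa_U,\sigma_x)$ from Section~\ref{s:theory}. Unnumbered constants may change between occurrences.

\subsection{Data Generating Process}

In environment $e$, the pair $(x^{(e)},y^{(e)})\in\mathbb R^p\times\mathbb R$ has law $\mu^{(e)}$, the covariates are centered, and
\begin{equation}\label{eq:model}
y^{(e)}=\beta^{*\top}x^{(e)}+\varepsilon^{(e)},\qquad \E[\varepsilon^{(e)}\mid x^{(e)}_{S^*}]=0,\qquad S^*=\operatorname{supp}(\beta^*).
\end{equation}
Let $\Sigma^{(e)}=\E[x^{(e)}x^{(e)\top}]$, $\bar\Sigma=\sum_e\om\Sigma^{(e)}$, $u^{(e)}=\E[x^{(e)}y^{(e)}]$ and $\bar c=\sum_e\om\E[x^{(e)}\varepsilon^{(e)}]$. The pooled linear spurious variables form the set $G=\operatorname{supp}(\bar c)$, and $p_0=|G^c|$. A set $\wh S$ has the \emph{variable selection property} if
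\begin{equation}\label{eq:vsp}
S^*\subseteq\wh S\subseteq G^c .
\end{equation}

Let $\beta^{(e,S)}$ be the best linear predictor supported on $S$ in environment $e$. Following \citet{fan}, put
\[
\bar{\mathrm d}_S=\min_{\beta}\sum_e\om\|\beta^{(e,S)}-\beta\|^2,\qquad
\mathbf s_-=\min_{S\cap G\ne\emptyset}\bar{\mathrm d}_S,\qquad
\mathbf s_+=\min_{j\in S^*}|\beta_j^*|^2,\qquad
\gamma^*=\max_{S\cap G\neq\emptyset}\frac{\|\bar c_S\|^2}{\kappa_L^3\bar{\mathrm d}_S}.
\]
An empty minimum is $\infty$ and an empty maximum is $0$. We call $\mathbf s_-$ the heterogeneity margin.

\subsection{Missing Outcomes}

Outcomes are missing completely at random, and the counts $m^{(e)}$ are fixed. Under a \emph{fixed allocation} the counts $n^{(e)}$ are also given. Under the \emph{randomized allocation} of Section~\ref{s:method}, the analyst has a budget $L$ and draws the counts $n^{(e)}$, before seeing any data, so that $\E\sum_en^{(e)}\le L$. Counts equal to zero are allowed.

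\subsection{Imputation}

Each environment has a non-random imputation rule $\wh h^{(e)}$. Its error is $z^{(e)}=\wh h^{(e)}(x^{(e)})-y^{(e)}$ and its bias is $\eta^{(e)}=\E z^{(e)}$. The vector
\[
\theta^{(e)}=\operatorname{Cov}(x^{(e)},z^{(e)})=\operatorname{Cov}\{x^{(e)},\wh h^{(e)}(x^{(e)})\}-u^{(e)}
\]
is the only part of $u^{(e)}$ that unlabeled data cannot estimate. We use observations in disjoint pairs. A labeled pair from environment $e$ gives the \emph{score}
\[
\psi=\tfrac12(x-x')(z-z'),\qquad \E\psi=\theta^{(e)} .
\]
The bias $\eta^{(e)}$ cancels in the difference.

\section{Preliminary - A Review on Imputation-Adjusted Invariant Estimation}\label{s:prelim}

The estimator $\wh\beta_{\rm Adj}$ of \citet{jia} minimizes a corrected pooled risk plus $\gamma$ times a corrected invariance penalty. We summarize their Theorems 2 and 3, suppressing factors that depend on the constants in Conditions~\ref{c:eig}--\ref{c:z} below. Let $\bar\eta=1\vee\max_e|\eta^{(e)}|$ and $p_1=p+\log(4E)+t$. They assume that more than $61.8\%$ of the outcomes are missing in each environment, that $\gamma\ge3\gamma^*\vee1$, and that
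\begin{equation}\label{eq:old}
n_{\min}\ge p_1,\qquad
\bar n\gtrsim\bar\eta^2\gamma p_1\Big\{\frac1{\sqrt{\mathbf s_+}}+\frac1{\mathbf s_+}+\frac1{\sqrt{\gamma\mathbf s_-}}\Big\},\qquad
n_*\gtrsim\bar\eta^2\gamma^2(p+t)\Big\{1+\frac1{\mathbf s_+}+\frac1{\gamma\mathbf s_-}\Big\}.
\end{equation}
One further technical condition is imposed when the bias is at least one. They conclude that, with probability $1-O(\eu^{-t})$, the support of $\wh\beta_{\rm Adj}$ satisfies \eqref{eq:vsp} and
\begin{equation}\label{eq:oldrate}
\|\wh\beta_{\rm Adj}-\beta^*\|\lesssim\gamma\bar\eta\sqrt{\frac{p_0+t}{n_*}}+\gamma\bar\eta^2\,\frac{p_0+\log(2E)+t}{\bar n}.
\end{equation}
Their penalty squares an estimate formed within each environment. This is the source of the harmonic mean $\bar n$, and of the need for labels everywhere.

\section{Methodology}\label{s:method}

Fix a confidence parameter $t\ge1$. Let $\sigma=\sigma_\varepsilon+\sigma_z$ and $K=C_0\sigma_z$, where $\sigma_\varepsilon,\sigma_z$ are the sub-Gaussian parameters in Condition~\ref{c:z} and $C_0$ is fixed in \eqref{eq:K}. Let $\Lambda=1+\log(E\wedge L)$, and set
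\[
(T,\Delta_0)=
\begin{cases}
\big(n_*/16,\ (p+t)/n_\dagger\big)&\text{for a fixed allocation},\\
\big(L/8,\ pt\Lambda^2/L\big)&\text{for the randomized allocation},
\end{cases}
\]
\begin{equation}\label{eq:Delta}
\Delta=\sigma_z^2\Delta_0+\frac{\sigma^2(p+t)}{\bar m},\qquad V=\frac{\sigma_z^2}{T}+\frac{\sigma^2}{m_*}.
\end{equation}
Note that $(p+t)/T\le16\Delta_0$, and so $(p+t)V\le16\Delta$.

The procedure has three rounds, which use disjoint labeled data. In each of the first two, environment $e$ receives $\lceil T\om\rceil$ \emph{slots}. Each slot is independently \emph{active} with probability $\pi^{(e)}=T\om/\lceil T\om\rceil$, and an active slot uses one new score. Under a fixed allocation, we split the labeled sample of environment $e$ into four batches of $\lfloor n^{(e)}/8\rfloor$ pairs. If $n^{(e)}\ge8$, a batch has at least $\lceil T\om\rceil$ pairs. Two batches serve the first two rounds, and two serve the third.

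\subsection{Pooled Fits $\wh\beta^S$}

Let $\wh\Sigma^{(e)}$ and $\wh a^{(e)}$ be the averages of $\frac12(x-x')(x-x')^\top$ and $\frac12(x-x')\{\wh h^{(e)}(x)-\wh h^{(e)}(x')\}$ over $\lfloor m^{(e)}/2\rfloor$ unlabeled pairs. Let $\wh\theta_0$ be the sum of all first-round scores divided by $T$. Define
\[
\wh\Sigma=\sum_e\om\wh\Sigma^{(e)},\qquad \wh u=\sum_e\om\wh a^{(e)}-\wh\theta_0,\qquad \wh{\mathrm R}(\beta)=\beta^\top\wh\Sigma\beta-2\wh u^\top\beta .
\]
Let $\wh\beta^S$ minimize $\wh{\mathrm R}$ over vectors supported on $S$, with $\wh\beta^S=0$ if $\wh\Sigma$ is singular. If $S$ is invariant, then
\[
F^{S,(e)}=\wh a^{(e)}-\wh\Sigma^{(e)}\wh\beta^S
\]
should be close to $\theta^{(e)}$ on the coordinates in $S$. Thus each set makes a prediction for every environment, including those without labels.

\subsection{Aggregated Forecast $\wh\theta$}

The second round merges these predictions. Let $f^{S,(e)}$ be the projection of the subvector $F^{S,(e)}_S$ onto the centered ball of radius $K/2$. Start with $w_S=1$ for all $S\subseteq[p]$, and visit the slots in a fixed order. At a slot of environment $e$, whether active or not, compute
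\[
\vartheta=\mathop{\rm argmin}_{v\in\mathbb R^p:\ \|v\|\le K/2}\ \sum_Sw_S\|f^{S,(e)}-v_S\|^2,\qquad D_S=f^{S,(e)}-\vartheta_S .
\]
If the slot is active and gives the score $\psi$, update
\[
w_S\leftarrow w_S\exp\Big\{\frac{D_S^\top(\psi-\vartheta)_S-\|D_S\|^2/2}{8K^2}\Big\}.
\]
Let $\wh\theta^{(e)}$ be the average of the vectors $\vartheta$ over the slots of environment $e$.

\subsection{Estimated Forecast Error $\wh Q_S$}

The third round estimates $Q_S=\|\wh\theta-\theta\|_S^2$. This quantity is a sum over $j\in S$ of terms that do not depend on $S$.

\medskip\noindent\textbf{Fixed allocation.} Let $W^{(e)}$ and $W'^{(e)}$ be the averages of $\psi-\wh\theta^{(e)}$ over the two remaining batches. Set $\wh Q_S=\sum_e\om W_S^{(e)\top}W_S'^{(e)}$.

\medskip\noindent\textbf{Randomized allocation.} Let $M=L/(64\lceil4t\rceil\Lambda^2)$. Draw independent uniform variables $U^{(e)}$ on $(0,1)$, and set
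\[
\rho^{(e)}=M\Big(\frac{\om}{U^{(e)}}\wedge1\Big),\qquad
\phi^{(e)}(a)=\Big(\om a\vee\frac1M\Big)\,1\{\rho^{(e)}a\ge1\}.
\]
If $\rho^{(e)}\ge1$, let $W^{(e)}$ be the average of $\psi-\wh\theta^{(e)}$ over $\lceil8\Lambda\rho^{(e)}\rceil$ new scores. Otherwise take no labels from $e$. Put
\[
\wh q_j=K^2\sum_{e:\ \rho^{(e)}\ge1}\phi^{(e)}\Big(\frac{(W^{(e)}_j)^2}{4K^2}\Big).
\]
Repeat this independently $\lceil4t\rceil$ times, and let $\wh Q_S$ be a median of the resulting values of $\sum_{j\in S}\wh q_j$. The label counts depend only on the activation indicators and the uniform variables, so they can all be drawn in advance.

\subsection{Selected Set and Final Estimator}

We \emph{accept} a set $S$ if
\begin{equation}\label{eq:accept}
\|\wh\beta^S-\wh\beta^{[p]}\|\le C_2\sigma\qquad\text{and}\qquad \|F^S-\wh\theta\|_S^2+\wh Q_S\le C_3\Delta .
\end{equation}
Let $\wh S$ be the union of the accepted sets. Our estimator is $\wh\beta^{\wh S}$. Taking the union makes a condition on $\mathbf s_+$ unnecessary, because it suffices that $S^*$ be accepted.

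For strong signals we also use a thresholded version. Let $\widetilde\beta$ minimize $\wh{\mathrm R}$ among the fits $\wh\beta^S$ of accepted sets, with $\widetilde\beta=0$ if there are none. For $\gamma\ge1$, let $\wh S_\gamma=\{j:\widetilde\beta_j^2>C_4\gamma\Delta\}$. The constants $C_2,C_3,C_4$ are fixed in the proofs.

\section{Theory}\label{s:theory}

Conditions~\ref{c:ind}--\ref{c:id} are the model assumptions of \citet{jia}. A variable $X$ is called $\nu$-sub-Gaussian if $\E\exp(\lambda X)\le\exp(\lambda^2\nu^2/2)$ for all real $\lambda$.

\begin{cond}\label{c:ind}
Given the counts, all observations are independent, and those of environment $e$ are drawn from a law $\mu^{(e)}$ that satisfies \eqref{eq:model}.
\end{cond}
\begin{cond}\label{c:eig}
For all $e$, $\kappa_LI\preceq\Sigma^{(e)}\preceq\kappa_UI$, where $0<\kappa_L\le1\le\kappa_U$.
\end{cond}
\begin{cond}\label{c:x}
For all $e$ and all unit vectors $v$, the variable $v^\top\bar\Sigma^{-1/2}x^{(e)}$ is $\sigma_x$-sub-Gaussian.
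\end{cond}
\begin{cond}\label{c:z}
For all $e$, $\varepsilon^{(e)}$ is $\sigma_\varepsilon$-sub-Gaussian and $z^{(e)}-\eta^{(e)}$ is $\sigma_z$-sub-Gaussian, where $\sigma_\varepsilon,\sigma_z>0$.
\end{cond}
\begin{cond}\label{c:id}
The heterogeneity margin satisfies $\mathbf s_->0$.
\end{cond}

The last condition concerns sample sizes, with $C_1$ a sufficiently large constant.

\begin{cond}\label{c:n}
We have $m_{\min}\ge p+t$ and $m_*\ge C_1(p+t)$. For a fixed allocation, $n_{\min}\ge8\vee(p+t)$ and $n_*\ge C_1(p+t)$. For the randomized allocation, $L\ge C_1pt\Lambda^2$.
\end{cond}

There is no restriction on the missing ratio. If few outcomes are missing, half of the labeled observations can serve as unlabeled ones.

\subsection{High Probability Bounds for Two Key Quantities}

The first lemma shows that, on the true support, the aggregated forecast is nearly as accurate as the prediction made by $S^*$. The second shows that the third round estimates the forecast error on all sets at once. Both assume Conditions~\ref{c:ind}--\ref{c:n} and apply to either allocation.

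\begin{lemma}[Bound for $Q_{S^*}$]\label{l:agg}
With probability at least $1-2\eu^{-t}$,
\[
Q_{S^*}\le66\|F^{S^*}-\theta\|_{S^*}^2+256K^2(p+2t)/T .
\]
\end{lemma}

\begin{lemma}[Two-sided Bound for $\wh Q_S$]\label{l:Q}
With probability at least $1-7\eu^{-t}$,
\[
Q_S/32-C\sigma_z^2\Delta_0\ \le\ \wh Q_S\ \le\ 2Q_S+C\sigma_z^2\Delta_0\qquad\text{for all }S\subseteq[p].
\]
Under the randomized allocation, the three rounds use at most $L$ labels in expectation.
\end{lemma}

\subsection{Non-asymptotic Variable Selection Property}

\begin{theorem}[Non-asymptotic Variable Selection Property]\label{t:sel}
Assume Conditions~\ref{c:ind}--\ref{c:n}. There is a constant $C_5$ such that, under either allocation, the following hold with probability at least $1-15\eu^{-t}$.
\begin{enumerate}
\item[(a)] If $\mathbf s_->C_5\Delta$, then $S^*\subseteq\wh S\subseteq G^c$.
\item[(b)] If $\gamma\ge1\vee\gamma^*$ and $\mathbf s_+>C_5\gamma\Delta$, then $\wh S_\gamma=S^*$.
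\end{enumerate}
\end{theorem}

For the randomized allocation, the hypothesis of (a) holds once
\[
L\ge\frac{C\sigma_z^2\,p\,t\,\Lambda^2}{\mathbf s_-}\qquad\text{and}\qquad\bar m\ge\frac{C\sigma^2(p+t)}{\mathbf s_-}.
\]
Neither requirement involves $\gamma^*$, $\mathbf s_+$ or $\eta^{(e)}$. Since $\Lambda\le1+\log L$, a single budget suffices for every number of environments. The noise level $\sigma_\varepsilon$ affects only the amount of unlabeled data.

For a fixed allocation, part (b) covers the setting of Section~\ref{s:prelim}. There $m^{(e)}\ge n^{(e)}$, so $\Delta\le2\sigma^2(p+t)/\bar n$. Hence \eqref{eq:old}, with large enough constants and $n_{\min}\ge8$, implies Condition~\ref{c:n} and the hypothesis of (b). The conclusion improves from \eqref{eq:vsp} to exact recovery, and the terms of \eqref{eq:old} involving $\mathbf s_-$, the factor $\gamma^2$ and the factor $\bar\eta^2$ are no longer needed.

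\subsection{Non-asymptotic $\ell_2$ Error Bound}

\begin{theorem}[Non-asymptotic $\ell_2$ Error Bound]\label{t:l2}
On the event of Theorem~\ref{t:sel}, the hypotheses of (a) and (b) imply, respectively,
\[
\|\wh\beta^{\wh S}-\beta^*\|\le C\sqrt{(p_0+t)V}\qquad\text{and}\qquad\|\wh\beta^{\wh S_\gamma}-\beta^*\|\le C\sqrt{(|S^*|+t)V}.
\]
On the same event, and without either hypothesis, $\|\widetilde\beta-\beta^*\|^2\le C_4(1\vee\gamma^*)\Delta$.
\end{theorem}

In the setting of Section~\ref{s:prelim}, the second bound is at most $C\sigma\sqrt{(|S^*|+t)/n_*}$. Compared with \eqref{eq:oldrate}, this removes the factor $\gamma\bar\eta$ and the second term, and replaces $p_0$ by $|S^*|$. Under the randomized allocation, the first bound is of order
\[
\sigma_z\sqrt{(p_0+t)/L}+\sigma\sqrt{(p_0+t)/m_*},
\]
so the logarithmic cost of selection does not carry over to estimation.

\subsection{Optimal Number of Labels}

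Take equal weights, $\kappa_L=1/2$, $\kappa_U=\sigma_x^2=3/2$ and $\sigma_z\le\sigma_\varepsilon$. Let $\mathcal P(s)$ be the class of models and imputation rules that satisfy Conditions~\ref{c:ind}--\ref{c:z} and $\mathbf s_-\ge s$.

A \emph{procedure} may inspect the imputation rules and any amount of unlabeled data. It then chooses the counts $n^{(e)}$, possibly at random, receives that many new labeled observations, and returns a set. Let $L^*(s)$ be the infimum of the budgets $L$ for which some procedure, throughout $\mathcal P(s)$, has $\E\sum_en^{(e)}\le L$ and achieves \eqref{eq:vsp} with probability at least $0.9$. Define $L^*_{\rm det}(s)$ in the same way with non-random counts.

\begin{theorem}[Label Complexity]\label{t:opt}
There is a universal $c>0$ such that, for all $p\ge40$, $E\ge2$ and $0<s\le c\sigma_z^2/p$,
\[
L^*(s)\asymp\frac{\sigma_z^2p}{s}\log^2\Big(E\wedge\frac{\sigma_z^2}{s}\Big).
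\]
If also $s\le c\sigma_z^2/\sqrt E$, then
\[
L^*_{\rm det}(s)\asymp\frac{\sigma_z^2p\sqrt E}{s}.
\]
The implied constants are universal. The lower bounds hold already for Gaussian models with unbiased imputation and $\mathbf s_+\ge s$.
\end{theorem}

The range of $s$ has a simple interpretation. For $j\in G$, comparison with $\beta^*$ gives $\bar{\mathrm d}_{S^*\cup\{j\}}\le\kappa_L^{-2}\sum_e\om(\E[x_j^{(e)}\varepsilon^{(e)}])^2$. Summing over $j$ yields $|G|\,\mathbf s_-\le\kappa_U\sigma_\varepsilon^2/\kappa_L^2$ whenever $G\ne\emptyset$. So when $\sigma_z\asymp\sigma_\varepsilon$, the theorem covers, up to a constant, every margin at which a fixed fraction of the variables can be spurious.

\section{Conclusion}\label{s:concl}

Invariance learning does not need labels from every environment. With enough unlabeled data, the optimal labeling cost grows like $\log^2E$ and then levels off, while deterministic allocations pay a factor $\sqrt E$.

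Some limits should be noted. The procedure uses the constants in Conditions~\ref{c:eig}--\ref{c:z}, or bounds on them, and like EILLS it enumerates subsets. We do not claim that its requirement on unlabeled data is optimal. Nor do we claim that the last bound of Theorem~\ref{t:l2} improves, in every regime, on the bound that \citet{jia} give without their selection conditions. Theorem~\ref{t:opt} concerns outcomes that are missing completely at random. Designs that react to earlier labels, or that pick units by their covariates, remain to be studied.

\begin{thebibliography}{99}
\bibitem[Andoni et~al.(2011)]{ako} Andoni, A., Krauthgamer, R., and Onak, K. (2011). Streaming algorithms via precision sampling. \emph{FOCS}. arXiv:1011.1263.
\bibitem[Angelopoulos et~al.(2023)]{ppi} Angelopoulos, A.~N., Bates, S., Fannjiang, C., Jordan, M.~I., and Zrnic, T. (2023). Prediction-powered inference. \emph{Science}, 382:669--674.
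\bibitem[Duffield et~al.(2007)]{dlt} Duffield, N., Lund, C., and Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. \emph{Journal of the ACM}, 54(6).
\bibitem[Fan et~al.(2024)]{fan} Fan, J., Fang, C., Gu, Y., and Zhang, T. (2024). Environment invariant linear least squares. \emph{Annals of Statistics}, 52(5). arXiv:2303.03092.
\bibitem[Feng et~al.(2026)]{feng} Feng, Y., Zhou, S., Guo, X., and Kong, L. (2026). Sparse environment-invariant generalized linear model: From statistics to optimization. arXiv:2612.03149.
\bibitem[Freund et~al.(1997)]{freund} Freund, Y., Schapire, R.~E., Singer, Y., and Warmuth, M.~K. (1997). Using and combining predictors that specialize. \emph{STOC}.
\bibitem[Gallager(1962)]{gallager} Gallager, R.~G. (1962). Low-density parity-check codes. \emph{IRE Transactions on Information Theory}, 8:21--28.
\bibitem[Gamella and Heinze-Deml(2020)]{gamella} Gamella, J.~L. and Heinze-Deml, C. (2020). Active invariant causal prediction: Experiment selection through stability. arXiv:2006.05690.
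\bibitem[Goldreich(2017)]{goldreich} Goldreich, O. (2017). \emph{Introduction to Property Testing}. Cambridge University Press.
\bibitem[Gu et~al.(2025)]{gu} Gu, Y., Fang, C., Xu, Y., Guo, Z., and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.
\bibitem[Ingster and Suslina(2003)]{ingster} Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\bibitem[Jia and Bradic(2026)]{jia} Jia, Y. and Bradic, J. (2026). Multi-environment invariance learning with missing data. arXiv:2601.07247.
\bibitem[Ma and Cand\`es(2026)]{ma} Ma, V.~L. and Cand\`es, E.~J. (2026). Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211.
\bibitem[Peters et~al.(2016)]{peters} Peters, J., B\"uhlmann, P., and Meinshausen, N. (2016). Causal inference by using invariant prediction: Identification and confidence intervals. \emph{Journal of the Royal Statistical Society B}, 78:947--1012.
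\bibitem[Robins et~al.(1994)]{robins} Robins, J.~M., Rotnitzky, A., and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.
\bibitem[Sipser and Spielman(1996)]{sipser} Sipser, M. and Spielman, D.~A. (1996). Expander codes. \emph{IEEE Transactions on Information Theory}, 42:1710--1722.
\bibitem[Sun et~al.(2026)]{sun} Sun, H., Chzhen, E., Ganassali, L., and Stoltz, G. (2026). A general condition for fast rates in multi-group learning. arXiv:2610.26198.
\bibitem[Tosh and Hsu(2022)]{tosh} Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. \emph{ICML}. arXiv:2112.12181.
\bibitem[Vershynin(2018)]{ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Zhang et~al.(2026)]{zhang} Zhang, X., Mazumder, R., and Taeb, A. (2026). Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942.
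\end{thebibliography}

\newpage
\noindent\textbf{\Large Supplementary Materials}
\appendix

\medskip\noindent Section~\ref{a:pre} collects standard concentration facts, Section~\ref{a:tech} proves three technical lemmas, and Section~\ref{a:proofs} proves the results of Section~\ref{s:theory}.

\section{Preliminaries}\label{a:pre}

A centered variable $X$ is \emph{$\nu$-sub-exponential} if $\E\exp(\lambda X)\le\exp(\lambda^2\nu^2)$ for $|\lambda|\le1/\nu$. We use the same term for a vector $Y$, or a symmetric matrix $Y$, if $v^\top Y$, or $v^\top Yv$, has this property for every unit vector $v$. We use the following facts from \citet[Chapters 2 and 4]{ver}.

\begin{enumerate}
\item[(F1)] The product of a $\nu_1$-sub-Gaussian and a $\nu_2$-sub-Gaussian variable is, after centering, $C\nu_1\nu_2$-sub-exponential.
\item[(F2)] Let $X_i$ be independent, with $\E\exp(\lambda X_i)\le\exp(\lambda^2v_i)$ for $|\lambda|\le1/b$. Then
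\[
\Pp\Big(\Big|\sum_iX_i\Big|\ge x\Big)\le2\exp\Big\{-\Big(\frac{x^2}{4\sum_iv_i}\wedge\frac{x}{2b}\Big)\Big\}.
\]
In particular, for $q\ge1$, an average of $k$ independent $\nu$-sub-exponential variables has $L^q$ norm at most $C\nu(\sqrt{q/k}+q/k)$.
\item[(F3)] The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points. The norm of a vector, or of a symmetric matrix, is at most twice the maximum of $|v^\top Y|$, or of $|v^\top Yv|$, over the net.
\item[(F4)] An $n\times p$ standard Gaussian matrix $Z$ satisfies $\E\|Z\|^4\le C(n+p)^2$.
\end{enumerate}

For unit $v$, the variable $v^\top x^{(e)}$ is $\sqrt{\kappa_U}\sigma_x$-sub-Gaussian. By (F1) and the Cauchy--Schwarz inequality, we can fix $C_0$ so that $K=C_0\sigma_z$ satisfies
\begin{equation}\label{eq:K}
\|\theta^{(e)}\|\le K/2\qquad\text{and}\qquad\psi-\theta^{(e)}\text{ is $K$-sub-exponential, for every }e.
\end{equation}

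\section{Technical Lemmas}\label{a:tech}

\begin{lemma}\label{l:mom}
Let $\ell\ge p$. For each $e$, let $Y_e$ be an average of $k_e\ge\ell/16$ independent $\nu$-sub-exponential vectors in $\mathbb R^p$, or symmetric $p\times p$ matrices. For fixed $a_e\ge0$, with probability at least $1-\eu^{-\ell}$,
\[
\sum_ea_e\|Y_e\|^2\le C\nu^2\ell\sum_ea_e/k_e .
\]
\end{lemma}

\begin{proof}
By (F2) and (F3), the $L^{2\ell}$ norm of $\|Y_e\|$ is at most $C9^{p/(2\ell)}\nu(\sqrt{\ell/k_e}+\ell/k_e)\le C\nu\sqrt{\ell/k_e}$. Apply Minkowski's inequality in $L^\ell$ to the weighted sum, and then Markov's inequality.
\end{proof}

\begin{lemma}\label{l:pool}
Assume Conditions~\ref{c:ind}--\ref{c:n}, and put
\[
\Gamma^{(e)}=\wh\Sigma^{(e)}-\Sigma^{(e)},\qquad\zeta^{(e)}=\wh a^{(e)}-u^{(e)}-\theta^{(e)}-\Gamma^{(e)}\beta^*,\qquad\varrho=\wh u-\wh\Sigma\beta^*-\bar c .
\]
With probability at least $1-6\eu^{-t}$, we have $\wh\Sigma\succeq\kappa_LI/2$ and
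\begin{gather}
\|\varrho_S\|^2\le C(|S|+t)V\qquad\text{for }S\in\{S^*,G^c,[p]\},\label{eq:rho}\\
\sum_e\om\big(\|\zeta^{(e)}\|^2+\sigma^2\|\Gamma^{(e)}\|^2\big)\le C\sigma^2(p+t)/\bar m .\label{eq:unl}
\end{gather}
\end{lemma}

\begin{proof}
Since $\wh h^{(e)}(x)-\beta^{*\top}x=\varepsilon+z$, the vector $\zeta^{(e)}$ is a centered average of $\lfloor m^{(e)}/2\rfloor\ge m^{(e)}/3$ copies of $\frac12(x-x')(\varepsilon+z-\varepsilon'-z')$. Its summands are $C\sigma$-sub-exponential, and those of $\Gamma^{(e)}$ are $C$-sub-exponential. Two applications of Lemma~\ref{l:mom} with $\ell=p+t$ give \eqref{eq:unl}.

Both $\sum_e(\om)^2/m^{(e)}$ and $\max_e\om/m^{(e)}$ are at most $1/m_*$. Hence (F2) and (F3) give $\|\wh\Sigma-\bar\Sigma\|\le C\sqrt{(p+t)/m_*}\le\kappa_L/2$, except with probability $\eu^{-t}$. For fixed $S$, they also give $\|\sum_e\om\zeta_S^{(e)}\|^2\le C\sigma^2(|S|+t)/m_*$, except with probability $\eu^{-t}/2$.

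Next, $\varrho=\sum_e\om\zeta^{(e)}-(\wh\theta_0-\E\wh\theta_0)$. For unit $v$ and $|\lambda|\le1/(2K)$, \eqref{eq:K} yields $\E\exp(\lambda v^\top\psi)\le1+\lambda v^\top\theta^{(e)}+2\lambda^2K^2$. A slot with activation indicator $\chi$ therefore satisfies
\[
\E\exp\{\lambda v^\top(\chi\psi-\pi^{(e)}\theta^{(e)})\}\le\exp(2\pi^{(e)}\lambda^2K^2).
\]
The activation probabilities sum to $T\ge p+t$. So (F2) and (F3) give $\|(\wh\theta_0-\E\wh\theta_0)_S\|^2\le CK^2(|S|+t)/T$, except with probability $\eu^{-t}/2$. This proves \eqref{eq:rho}.
\end{proof}

The next lemma supplies exponentially many well-separated candidate supports for the lower bound.

\begin{lemma}\label{l:code}
Let $p\ge40$ and $c_0=2^{-22}$. There are a symmetric $p\times p$ matrix $A$ with $\|A\|\le1/2$, and a family $\mathcal C$ of at least $2^{p/10}$ subsets of $[p]$, such that
\begin{enumerate}
\item[(i)] $A\one_S=0$ for $S\in\mathcal C$;
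\item[(ii)] $|S'\setminus S|\ge c_0p$ for distinct $S,S'\in\mathcal C$;
\item[(iii)] $\|(A\one_S)_S\|\ge2^{-15}$ for every nonempty $S\notin\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=\lfloor p/2\rfloor$ and $q=\lfloor k/16\rfloor\ge k/32$. Each of $k$ items throws four balls independently and uniformly into $q$ bins. Call a set of $i$ items \emph{bad} if no bin holds exactly one of its balls. The balls of a bad set occupy at most $2i$ bins. For $1\le i\le2^{-19}k$, the expected number of bad sets of size $i$ is therefore at most
\[
\binom ki\binom q{2i}\Big(\frac{2i}q\Big)^{4i}\le\Big(\frac{4\eu^3ki}{q^2}\Big)^i\le4^{-i}.
\]
These bounds sum to less than one, so we can fix an outcome with no bad set of these sizes. Split the bins into bins of at most $64$ balls. This creates no bad set, and it can be done with at most $q+4k/64\le k/8$ nonempty bins.

Let $H_0$ count the balls of each item in each bin, padded with zero rows to size $(p-k)\times k$. Its columns sum to $4$, and its rows sum to at most $64$. As $U$ ranges over subsets of $[k]$, the vector $H_0\one_U$ takes at most $65^{k/8}\le2^{0.76k}$ values. Some value $w$ is thus shared by at least $2^{0.24k}\ge2^{p/10}$ sets $U$. These sets all have size $\sum_iw_i/4$. The symmetric difference of two of them is bad, so it has more than $2^{-19}k$ elements. The family $\mathcal C$ of the corresponding sets $U\cup\{k+1,\dots,p\}$ therefore satisfies (ii).

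For $(v,v')\in\mathbb R^k\times\mathbb R^{p-k}$, define
\[
H(v,v')=\big(H_0v-\operatorname{diag}(w)v',\ (v'_i-v'_{i+1})_{i<p-k}\big).
\]
This is an integer matrix with absolute row sums at most $128$ and absolute column sums at most $66$, so $\|H\|^2\le2^{14}$. If a binary vector $(v,v')$ lies in its kernel, then $v'$ is constant. If $v'=0$, then $H_0v=0$ and so $v=0$. Otherwise $H_0v=w$. Thus $H\one_S=0$ exactly when $S=\emptyset$ or $S\in\mathcal C$.

Take $A=2^{-15}H^\top H$, which gives (i). For any other $S$, the integer vector $(H^\top H\one_S)_S$ has coordinate sum $\|H\one_S\|^2>0$. Its norm is therefore at least one, which gives (iii).
\end{proof}

\section{Proofs for Non-asymptotic Results}\label{a:proofs}

\subsection{Proof of Lemma~\ref{l:agg}}

Rescale so that $K=1$, and condition on the unlabeled data and the first round. At a slot of environment $e$, write $X_S=D_S^\top(\psi-\vartheta)_S-\|D_S\|^2/2$. Expectations at a slot are conditional on the earlier slots. We have $\|D_S\|\le1$ and $\|\theta^{(e)}-\vartheta\|\le1$.

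\medskip\noindent\emph{Step 1. Upper bound on the weights.}
Let $y_S=D_S^\top(\theta^{(e)}-\vartheta)_S/8$, so that $|y_S|\le\|D_S\|/8$. The vector $\theta^{(e)}$ lies in the ball over which $\vartheta$ is the minimizer. The first-order optimality condition thus gives $\sum_Sw_Sy_S\le0$. By \eqref{eq:K},
\[
\E\exp(X_S/8)\le\exp\Big(y_S-\frac{\|D_S\|^2}{16}+\frac{\|D_S\|^2}{64}\Big)\le\exp(y_S-y_S^2)\le1+y_S .
\]
Inactive slots do not change the weights. Hence $\sum_Sw_S$ is a supermartingale started at $2^p$. By Markov's inequality, the final weight satisfies $\log w_{S^*}\le p+t$, except with probability $\eu^{-t}$.

\medskip\noindent\emph{Step 2. Lower bound on $w_{S^*}$.}
Take $S=S^*$ and put $\epsilon_e=\|f^{S,(e)}-\theta_S^{(e)}\|\le1$. Then
\[
\E X_S=\|D_S\|^2/2+D_S^\top(\theta^{(e)}_S-f^{S,(e)})\ge\|D_S\|^2/4-\epsilon_e^2 .
\]
Using \eqref{eq:K} again,
\[
\E\exp(-X_S/8)\le\exp\Big(\frac{\epsilon_e^2}8-\frac{\|D_S\|^2}{64}\Big)\le1+\frac{\epsilon_e^2}4-\frac{\|D_S\|^2}{128}.
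\]
The slot is active with probability $\pi^{(e)}$, independently of the past and of $\psi$. It follows that
\[
w_S^{-1}\exp\Big\{\sum_{\text{visited slots}}\pi^{(e)}\Big(\frac{\|D_S\|^2}{128}-\frac{\epsilon_e^2}4\Big)\Big\}
\]
is a supermartingale started at one. Its final value is at most $\eu^t$, except with probability $\eu^{-t}$.

\medskip\noindent\emph{Step 3. Conclusion.}
The activation probabilities of environment $e$ sum to $T\om$. Jensen's inequality and the two steps give
\[
\sum_e\om\|f^{S,(e)}-\wh\theta_S^{(e)}\|^2\le\frac1T\sum_{\text{slots}}\pi^{(e)}\|D_S\|^2\le32\sum_e\om\epsilon_e^2+\frac{128(p+2t)}T .
\]
Projection onto a ball that contains $\theta^{(e)}_S$ does not increase the distance to it, so $\sum_e\om\epsilon_e^2\le\|F^S-\theta\|_S^2$. The claim follows from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. \qed

\subsection{Proof of Lemma~\ref{l:Q}}

Rescale so that $K=1$, and condition on $\wh\theta$. Put $r^{(e)}=\theta^{(e)}-\wh\theta^{(e)}$, so that $\|r^{(e)}\|\le1$. Write $W^{(e)}=r^{(e)}+\xi^{(e)}$, and similarly $W'^{(e)}=r^{(e)}+\xi'^{(e)}$.

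\medskip\noindent\emph{Step 1. Fixed allocation.}
Let $\ell=p+t$, $k_e=\lfloor n^{(e)}/8\rfloor\ge\ell/16$ and $\nu=\{\sum_e(\om/k_e)^2\}^{1/2}\le16/n_\dagger$. We have
\[
\wh Q_S-Q_S=\sum_e\om\big(r_S^{(e)\top}\xi_S^{(e)}+r_S^{(e)\top}\xi_S'^{(e)}+\xi_S'^{(e)\top}\xi_S^{(e)}\big).
\]
For fixed vectors $v_e$, (F2) gives, except with probability $2\eu^{-\ell}$,
\begin{equation}\label{eq:bern}
\Big|\sum_e\om v_e^\top\xi_S^{(e)}\Big|\le2\Big\{\ell\sum_e\frac{(\om)^2\|v_e\|^2}{k_e}\Big\}^{1/2}+2\ell\max_e\frac{\om\|v_e\|}{k_e}.
\end{equation}
With $v_e=r_S^{(e)}$, the right side is at most $2\sqrt{\ell\nu Q_S}+2\ell\nu\le Q_S/4+6\ell\nu$. The same bound holds with $\xi'$ in place of $\xi$.

By Lemma~\ref{l:mom}, $\sum_e(\om)^2\|\xi'^{(e)}\|^2/k_e\le C\ell\nu^2$, except with probability $\eu^{-\ell}$. On this event we also have $\max_e\om\|\xi'^{(e)}\|/k_e\le C\nu$, because $k_e\ge\ell/16$. Conditionally on $\xi'$, inequality \eqref{eq:bern} with $v_e=\xi_S'^{(e)}$ then bounds the third sum by $C\ell\nu$. A union bound over the $2^p$ sets gives $|\wh Q_S-Q_S|\le Q_S/2+C\Delta_0$ for all $S$, except with probability $7\eu^{-t}$.

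\medskip\noindent\emph{Step 2. Cost of the randomized allocation.}
Condition~\ref{c:n} gives $1\le M\le L$. For $0<x\le M$, we have $\Pp(\rho^{(e)}\ge x)=1\wedge(M\om/x)$. Integration gives
\[
\E[\rho^{(e)}1\{\rho^{(e)}\ge1\}]\le M\om(1+\log M),\qquad \E\rho^{(e)}=M\om\{1+\log(1/\om)\}.
\]
The entropy of the weights is at most $\log E$, so $\sum_e\E[\rho^{(e)}1\{\rho^{(e)}\ge1\}]\le M\Lambda$. One repetition thus uses at most $32M\Lambda^2$ labels in expectation, and the third round uses at most $L/2$. The first two rounds use $4T=L/2$ labels in expectation.

\medskip\noindent\emph{Step 3. The estimator without noise.}
For $0\le a<1/M$, we have $\phi^{(e)}(a)=0$. For $a\ge1/M$, the event $\rho^{(e)}a\ge1$ has probability $1\wedge M\om a$. In that case $\phi^{(e)}(a)$ has mean $\om a$ and variance at most $\om a/M$.

Fix numbers $a_e\in[0,1]$, and let $\Phi=\sum_e\phi^{(e)}(a_e)$ and $\bar a=\sum_e\om a_e$. Then $|\E\Phi-\bar a|\le1/M$ and $\operatorname{Var}\Phi\le\bar a/M$. The inequality $(|x|-b)_+\le x^2/(4b)$ for $b>0$ gives
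\begin{equation}\label{eq:Phi}
\E\big(|\Phi-\bar a|-\bar a/2\big)_+\le\frac3{2M},
\end{equation}
which is trivial if $\bar a=0$. Since $a_e\le1$, environments with $\rho^{(e)}<1$ contribute nothing to $\Phi$.

\medskip\noindent\emph{Step 4. The effect of noise.}
Fix $j$, and let $Z_j=\sum_{e:\rho^{(e)}\ge1}\phi^{(e)}\{(\xi_j^{(e)})^2\}$. As $\rho^{(e)}\ge M\om$,
\[
\phi^{(e)}(a)\le M^{-1}\rho^{(e)}a\,1\{\rho^{(e)}a\ge1\}.
\]
Condition on $\rho^{(e)}$, with $\rho^{(e)}\ge1$. By (F2), the variable $\rho^{(e)}(\xi^{(e)}_j)^2$ has second moment at most $C$, and it is at least one with probability at most $2\eu^{-2\Lambda}$. By the Cauchy--Schwarz inequality, each term of $Z_j$ has conditional mean at most $C\eu^{-\Lambda}/M$. The expected number of terms is at most $E\wedge M\le\eu^\Lambda$. Hence $\E Z_j\le C/M$.

For real numbers with $W=r+\xi$, we have $W^2/4\le r^2\vee\xi^2$ and $r^2/16\le(W^2/4)\vee\xi^2$. Each $\phi^{(e)}$ is nonnegative and nondecreasing, so
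\[
\sum_e\phi^{(e)}\{(r_j^{(e)})^2/16\}-Z_j\ \le\ \wh q_j\ \le\ \sum_e\phi^{(e)}\{(r_j^{(e)})^2\}+Z_j .
\]

\medskip\noindent\emph{Step 5. Conclusion.}
Let $q_j=\sum_e\om(r_j^{(e)})^2$, so that $Q_S=\sum_{j\in S}q_j$. Step 4 and \eqref{eq:Phi} give
\[
\E\sum_{j=1}^p\big\{(\wh q_j-2q_j)_++(q_j/32-\wh q_j)_+\big\}\le Cp/M\le C\Delta_0 .
\]
By Markov's inequality, one repetition satisfies the claimed bounds for all $S$ simultaneously with probability at least $0.9$. By Hoeffding's inequality, more than half of the repetitions do so, except with probability $\exp(-0.32\lceil4t\rceil)\le\eu^{-t}$. All the medians then satisfy the same bounds. \qed

\subsection{Proof of Theorems~\ref{t:sel} and \ref{t:l2}}

We work on the events of Lemmas~\ref{l:agg}, \ref{l:Q} and \ref{l:pool}. Their intersection has probability at least $1-15\eu^{-t}$.

\medskip\noindent\emph{Step 1. Pooled fits.}
For $S\supseteq S^*$,
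\begin{equation}\label{eq:ols}
(\wh\beta^S-\beta^*)_S=\wh\Sigma_S^{-1}(\bar c+\varrho)_S .
\end{equation}
We have $\bar c_{S^*}=0$, $\|\bar c\|\le\sqrt{\kappa_U}\sigma_\varepsilon$ and $(p+t)V\le C(\sigma^2\wedge\Delta)$. Hence \eqref{eq:rho} gives
\[
\|\wh\beta^{[p]}-\beta^*\|\le C\sigma,\qquad\|\wh\beta^{S^*}-\beta^*\|^2\le C(\sigma^2\wedge\Delta).
\]
Fix $C_2$ so that $S^*$ passes the first test in \eqref{eq:accept}. Every $S$ that passes it has $\|\wh\beta^S-\beta^*\|\le C\sigma$.

Let $g^{S,(e)}=u^{(e)}-\Sigma^{(e)}\wh\beta^S$. By definition,
\[
F^{S,(e)}-\theta^{(e)}-g^{S,(e)}=\zeta^{(e)}-\Gamma^{(e)}(\wh\beta^S-\beta^*),\qquad g_S^{S,(e)}=\Sigma_S^{(e)}(\beta^{(e,S)}-\wh\beta^S)_S .
\]
So, by \eqref{eq:unl}, every $S$ that passes the first test satisfies
\begin{equation}\label{eq:g}
\|F^S-\theta-g^S\|_S^2\le C\Delta\qquad\text{and}\qquad\|g^S\|_S^2\ge\kappa_L^2\bar{\mathrm d}_S .
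\end{equation}

\medskip\noindent\emph{Step 2. The true support is accepted.}
Since $\beta^{(e,S^*)}=\beta^*$, we have $\|g^{S^*}\|_{S^*}^2\le C\Delta$. Then \eqref{eq:g} gives $\|F^{S^*}-\theta\|_{S^*}^2\le C\Delta$. Lemma~\ref{l:agg} gives $Q_{S^*}\le C\Delta$, and Lemma~\ref{l:Q} gives $\wh Q_{S^*}\le C\Delta$. By the triangle inequality, $\|F^{S^*}-\wh\theta\|_{S^*}^2\le C\Delta$. We can therefore fix $C_3$ so that $S^*$ is accepted.

\medskip\noindent\emph{Step 3. Accepted sets are nearly invariant.}
If $S$ is accepted, Lemma~\ref{l:Q} gives
\[
\|F^S-\theta\|_S^2\le2\|F^S-\wh\theta\|_S^2+2Q_S\le64\big(\|F^S-\wh\theta\|_S^2+\wh Q_S\big)+C\Delta\le C\Delta .
\]
By \eqref{eq:g}, $\bar{\mathrm d}_S\le C\Delta$. If $\mathbf s_->C_5\Delta$ with $C_5$ large enough, no accepted set meets $G$. With Step 2, this proves Theorem~\ref{t:sel}(a). In that case $\bar c_{\wh S}=0$, and \eqref{eq:ols} gives $\|\wh\beta^{\wh S}-\beta^*\|\le2\|\varrho_{G^c}\|/\kappa_L$. The first bound of Theorem~\ref{t:l2} follows from \eqref{eq:rho}.

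\medskip\noindent\emph{Step 4. The thresholded version.}
Write $\widetilde\beta=\wh\beta^S$ with $S$ accepted, and let $d=\widetilde\beta-\beta^*$. Since $S^*$ is accepted, $\wh{\mathrm R}(\widetilde\beta)\le\wh{\mathrm R}(\wh\beta^{S^*})\le\wh{\mathrm R}(\beta^*)$. The vector $d$ is supported on $S\cup S^*$, and $\bar c_{S^*}=0$. Therefore
\[
\tfrac12\kappa_L\|d\|^2\le d^\top\wh\Sigma d\le2d^\top(\bar c+\varrho)\le2\|d\|(\|\bar c_S\|+\|\varrho\|).
\]
By Step 3, $\|\bar c_S\|^2\le\kappa_L^3\gamma^*\bar{\mathrm d}_S\le C\gamma^*\Delta$. Also $\|\varrho\|^2\le C\Delta$. Hence $\|d\|^2\le C_4(1\vee\gamma^*)\Delta$ for a suitable $C_4$, which is the last bound of Theorem~\ref{t:l2}.

Take $C_5\ge4C_4$. Under the hypothesis of (b), each coordinate of $d$ has size at most $\sqrt{C_4\gamma\Delta}$, and each nonzero coefficient of $\beta^*$ has size more than twice this. So $\wh S_\gamma=S^*$. The second bound of Theorem~\ref{t:l2} follows from \eqref{eq:ols} and \eqref{eq:rho}. \qed

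\subsection{Proof of Theorem~\ref{t:opt}}

Rescale the outcome and the imputation rules so that $\sigma_z=1\le\sigma_\varepsilon$.

\subsubsection{Proof of the Upper Bounds}

We apply Theorem~\ref{t:sel}(a) with $t=6$ and arbitrarily many unlabeled observations. Note that $15\eu^{-6}<0.1$.

Let $\ell_0=\log(E\wedge s^{-1})\ge\log2$ and $L=C'p\ell_0^2/s$, with $C'\ge1$. Since $p\le1/s$, we have $L\le C's^{-4}$, and so $\Lambda\le C(1+\log C')\ell_0$. Thus $\Delta_0\le Cs(1+\log C')^2/C'$. For a large universal $C'$, Condition~\ref{c:n} and the hypothesis of (a) both hold.

For a deterministic allocation, take $n^{(e)}=\lceil C'p/(s\sqrt E)\rceil\ge C'p$. Then $n_\dagger\ge C'p/s$, and the same conditions hold for large $C'$.

\subsubsection{Proof of the Lower Bounds}

\noindent\emph{Step 1. A family of Gaussian models.}
Take $A$, $\mathcal C$ and $c_0$ from Lemma~\ref{l:code}, and let $b=1/(6\sqrt p)$ and $\delta^2=2s/(c_0p)$. For an integer $1\le B\le E/2$, form $B$ blocks of $2\lfloor E/(2B)\rfloor$ environments. In each block, give half of the environments the sign $\iota=1$ and half the sign $\iota=-1$. The blocks contain at least half of all environments. The remaining ones have $\iota=0$.

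A model is indexed by $S^*\in\mathcal C$ and by vectors $r_1,\dots,r_B\in\mathbb R^p$ that vanish on $S^*$ and satisfy
\begin{equation}\label{eq:r}
\|r_g\|\le\frac14\quad\text{for all }g,\qquad\frac1B\sum_{g=1}^Br_{gj}^2=\delta^2\quad\text{for all }j\notin S^*.
\end{equation}
For an environment with sign $\iota$ in block $g$, let $\Sigma^{(e)}=I+\iota A$, $x\sim N(0,\Sigma^{(e)})$ and
\[
\wh h^{(e)}(x)=b\,x^\top(\Sigma^{(e)})^{-1}\one_{[p]},\qquad y=\wh h^{(e)}(x)+\iota\,x^\top(\Sigma^{(e)})^{-1}r_g+N(0,\tfrac14),
\]
with independent noise. When $\iota=0$, the term in $r_g$ is absent.

Let $\beta^*=b\one_{S^*}$. By Lemma~\ref{l:code}(i), $\E[x\varepsilon]=b\one_{(S^*)^c}+\iota r_g$. This vector vanishes on $S^*$, so \eqref{eq:model} holds by Gaussianity. Averaging over environments gives $G=(S^*)^c$. Thus \eqref{eq:vsp} means exact recovery of $S^*$. Moreover $\eta^{(e)}=0$, $\mathbf s_+=b^2\ge s$, and
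\[
\operatorname{Var}z\le\tfrac14+2\cdot\tfrac1{16}\le1,\qquad\operatorname{Var}\varepsilon\le\tfrac14+2(\tfrac16+\tfrac14)^2\le1 .
\]
So Conditions~\ref{c:ind}--\ref{c:z} hold.

To check the margin, fix a nonempty $S\ne S^*$ and let $v_g=(r_g-bA\one_S)_S$. In block $g$,
\[
(\beta^{(e,S)}-b\one_S)_S=\iota(I+\iota A_S)^{-1}v_g .
\]
The coefficients for the two signs differ by $2(I-A_S^2)^{-1}v_g$, whose norm is at least $2\|v_g\|$. Consequently
\[
\bar{\mathrm d}_S\ge\frac1{2B}\sum_g\|v_g\|^2 .
\]
If $S\in\mathcal C$, the right side is at least $c_0p\delta^2/2=s$, by (i) and (ii). If $S\notin\mathcal C$, then (iii) and the triangle inequality show that it is at least $(2^{-15}b-\sqrt p\,\delta)_+^2/2$. This is at least $s$ when $s\le c/p$ and $c$ is small. Every model in the family thus belongs to $\mathcal P(s)$.

\medskip\noindent\emph{Step 2. Reduction to one coordinate.}
Draw $S^*$ uniformly from $\mathcal C$. Draw the columns $(r_{gj})_{g\le B}$, for $j\notin S^*$, independently from a prior $\Pi$ under which \eqref{eq:r} holds surely. Let $\mathcal X$ collect the unlabeled data, the randomness of the procedure, the counts and the covariates of the labeled units. The law of $\mathcal X$ does not depend on $S^*$, on the $r_g$, or on $\Pi$. Labels from environments with $\iota=0$ carry no information.

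Let $n_g$ be the number of labels in block $g$. Given $\mathcal X$, the residuals $y-\wh h^{(e)}(x)$ of that block form the vector $X_gr_g+N(0,I/4)$, where $X_g$ has rows $\iota x^\top(\Sigma^{(e)})^{-1}$. Put $a_g=4\|X_g\|^2$, with $a_g=0$ if $n_g=0$. Applying (F4) to each sign separately gives
\begin{equation}\label{eq:ag}
\E[a_g^2\mid n_g]\le C(n_g+p)^2 .
\end{equation}
When $a_g>0$, the residuals can be generated from $Y_g=\sqrt{a_g}\,r_g+N(0,I_p)$ as
\[
X_gY_g/\sqrt{a_g}+N(0,\ I/4-X_gX_g^\top/a_g).
\]
We may therefore suppose that the procedure observes $\mathcal X$ and $Y_1,\dots,Y_B$.

Given $(\mathcal X,S^*)$, the $p$ columns $(Y_{gj})_{g\le B}$ are independent. A column has law $P_0=N(0,I_B)$ if $j\in S^*$, and a Gaussian mixture law $P_\Pi$ otherwise. Write $\mathrm H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and recall that $\mathrm H^2\le\mathrm{KL}$, $\mathrm H^2\le2\,\mathrm{TV}$ and $\mathrm{KL}\le\log(1+\chi^2)$. The $\chi^2$ divergence of either $P_0$ or $P_\Pi$ from their midpoint equals
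\[
\frac12\int\frac{(dP_0-dP_\Pi)^2}{dP_0+dP_\Pi}\le\mathrm H^2(P_0,P_\Pi).
\]
Comparing with the $p$-fold product of the midpoint shows that the mutual information between $S^*$ and the data is at most $p\,\E\mathrm H^2(P_0,P_\Pi)$. By Fano's inequality,
\[
\Pp(\wh S=S^*)\le\frac{p\,\E\mathrm H^2(P_0,P_\Pi)+\log2}{\log|\mathcal C|}\le15\,\E\mathrm H^2(P_0,P_\Pi)+\frac14 .
\]
It suffices to find $\Pi$ with $\E\mathrm H^2(P_0,P_\Pi)\le1/60$, since the procedure then succeeds with probability at most $1/2$ in some model.

\medskip\noindent\emph{Step 3. Randomized allocations.}
Let $c_1$ be a small universal constant, and take $c\le c_1^2$. Let $B=2^J$ be the largest power of two not exceeding $(E/2)\wedge(c_1/s)$. Then $J+1\asymp\log(E\wedge s^{-1})$.

For each integer $l\in[J/2,J]$, define a prior $\Pi_l$ as follows. Partition the blocks into cells of size $2^l$. Independently in each cell, pick one block uniformly and give it the value $\pm2^{l/2}\delta$ with a random sign. All other entries are zero. Then \eqref{eq:r} holds, because $\|r_g\|^2\le pB\delta^2\le2c_1/c_0\le1/16$.

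Let $\tau=(J+1)/8$. Call block $g$ \emph{heavy} at level $l$ if $a_g2^l\delta^2>\tau$, and \emph{light} otherwise. Let $P'_l$ be the mixture obtained from $P_{\Pi_l}$ by setting the means of heavy blocks to zero. By coupling,
\[
\mathrm{TV}(P_{\Pi_l},P'_l)\le\sum_g2^{-l}\,1\{2^{-l}<a_g\delta^2/\tau\}.
\]
The sum of the right side over $l$ is at most $2\delta^2\sum_ga_g/\tau$. There are at least $(J+1)/2$ levels. So its average over $l$ is at most $32\delta^2\sum_ga_g/(J+1)^2$.

The likelihood ratio of $\frac12N(\mu,1)+\frac12N(-\mu,1)$ to $N(0,1)$ has mean one and variance $\cosh(\mu^2)-1$ under $N(0,1)$. Within a cell, the likelihood ratio of $P'_l$ to $P_0$ is an average of $2^l$ such ratios, which are independent under $P_0$. Summing over cells, and using $\cosh x-1\le x\eu^x$ for $x\ge0$, gives
\[
\mathrm{KL}(P_l'\,\|\,P_0)\le4^{-l}\sum_{g\text{ light}}\{\cosh(a_g2^l\delta^2)-1\}\le2^{-J/2}\eu^{\tau}\delta^2\sum_ga_g\le\frac{C\delta^2\sum_ga_g}{(J+1)^2}.
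\]
The last step uses $1/8<(\log2)/2$.

By the triangle inequality, $\mathrm H^2(P_0,P_{\Pi_l})\le2\,\mathrm{KL}(P'_l\,\|\,P_0)+4\,\mathrm{TV}(P_{\Pi_l},P'_l)$. Average over $l$, take expectations, and use \eqref{eq:ag}. Some non-random level $l$ then satisfies
\[
\E\mathrm H^2(P_0,P_{\Pi_l})\le\frac{C\delta^2(L+pB)}{(J+1)^2}\le\frac{CsL}{p(J+1)^2}+Cc_1,
\]
where $C$ does not depend on $c_1$. Choose $c_1$ so that $Cc_1\le1/120$. The right side is at most $1/60$ whenever $L\le p(J+1)^2/(120Cs)$. This proves the lower bound on $L^*(s)$.

\medskip\noindent\emph{Step 4. Deterministic allocations.}
Take $B=\lfloor E/2\rfloor$. The set $\mathcal G=\{g:n_g\le2L/B\}$ is non-random and has at least $B/2$ elements. Let $\Pi$ give the blocks in $\mathcal G$ independent symmetric values $\pm\delta\sqrt{B/|\mathcal G|}$, and the other blocks zero. Then \eqref{eq:r} holds, because $2p\delta^2\le1/16$ for small $c$. By independence, the bound $\log\cosh x\le x^2/2$, and \eqref{eq:ag},
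\[
\E\mathrm H^2(P_0,P_\Pi)\le\E\sum_{g\in\mathcal G}\log\cosh(2a_g\delta^2)\le C\delta^4B\Big(\frac LB+p\Big)^2\le\frac{Cs^2L^2}{p^2E}+Cs^2E .
\]
This is at most $1/60$ when $s\le c/\sqrt E$ and $L\le cp\sqrt E/s$, with $c$ small. This proves the lower bound on $L^*_{\rm det}(s)$. \qed

\end{document}
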